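# The Sample Cost of Computationally Efficient Causal Effect Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how many observations a computationally efficient method needs to estimate a causal effect when the graph is known and the covariates take many values. Under a bounded likelihood ratio assumption, we answer the question up to a square for every causal graph with hidden variables. The answer is a graph parameter $\kappa^*$ that can be computed by minimum cuts. We give a nearly linear time algorithm that reassembles $n$ observations into $\Omega(n)$ independent interventional ones, apart from $\mathcal{O}(\kappa^*)$ faulty records. It estimates every identifiable effect with error $\mathcal{O}(n^{-1/2}+\kappa^*/n)$. Conversely, in every graph and up to logarithms, statistical query algorithms need sample size $\kappa^*$ and low-degree estimators need $\sqrt{\kappa^*}$. Both ends of this range occur. The obstacle can be purely computational: on the benchmark graph of Malek and Chiappa, with $M$ confounding paths and $k$ values per covariate, measuring the parents of the exposure gives $\kappa^*=2k^M$, although $\mathcal{O}(k)$ observations suffice with unlimited computation.

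## 1 Introduction

Observational studies often record covariates with thousands of values, such as diagnoses, providers, or locations. Given a causal graph, the do-calculus decides whether an effect $\tau$ is identifiable and supplies formulas for it [8, 12, 16, 18]. It does not say how much data is needed before any of them can be evaluated.

Formulas are usually compared through their asymptotic variance. Graphical criteria rank some adjustment formulas [15]. Malek and Chiappa [10] compare arbitrary formulas, together with their measurement costs, by treating each as the arm of a bandit. They note that their guarantee is only asymptotic.

Finite-sample results have concentrated on particular formulas and algorithms. Adjusting for a set with $K$ strata has error $\mathcal{O}(n^{-1/2}+K/n)$, which is nearly optimal if nothing else is known [19], and Choo et al. [5] search for smaller sets. For joint interventional distributions, Bhattacharyya et al. [3] give a sample bound exponential in the in-degree times the size of the confounded components. They also prove computational hardness for marginal effects in graphs of growing size. These results do not determine what a given graph requires.

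The graph used in the experiments of [10] shows that counting strata cannot settle this question. With $k$ values per covariate, each of its $2^M$ adjustment formulas has $k^M$ strata. We show that the variables of one such formula determine $\tau$ to fixed accuracy from $\mathcal{O}(k)$ observations, but that extracting it is as hard as solving noisy parity equations. Measuring additional, redundant covariates makes the problem easy with $\mathcal{O}(k^2)$ observations.

Our main results explain this behavior in every graph. We define the *splicing width* $\kappa^*$ and show that it replaces the number of strata in the rate $n^{-1/2}+K/n$, for every identifiable effect. It is at most twice the number of strata of any backdoor set, and it can be far smaller. We then show that, up to logarithms, no statistical query algorithm improves on the sample size $\kappa^*$, and no low-degree estimator improves on $\sqrt{\kappa^*}$.

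Several ingredients are borrowed. The recursion follows the identification algorithm [8, 16, 18], and the hard instances extend the parity models of [16]. The basic step is hot deck matching [1], and the decomposition by cuts resembles that of [2]. Rahman et al. [14] sample interventional distributions by composing fitted conditional models. The lower bounds adapt methods developed for planted constraint satisfaction and low-degree testing [4, 7].

Section 2 defines the setting and $\kappa^*$. Section 3 gives the algorithm, Section 4 the lower bounds, and Section 5 two examples. Full proofs are in Appendix A.

## 2 Causal Effect Estimation with Large Alphabets

Let $\mathcal{G}$ be a DAG on a set $\mathcal{V}$ of $d$ variables, with distribution $p(w)=\prod_v p_v(w_v\mid w_{\mathrm{pa}(v)})$. A measured variable $v$ has $k_v\ge2$ values. An unmeasured variable may have any finite number of values, and we set $k_v=\infty$. Write $k(I)=\prod_{v\in I}k_v$, and let $\mathrm{fa}(A)$ consist of $A$ and its parents.

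The exposures $X$ and outcomes $Y$ are disjoint nonempty sets of measured binary variables. The target is $\tau=p_{\mathrm{do}(x)}(Y=y)$, and the data are $n$ independent observations of the measured variables. Let $D$ be the set of ancestors of $Y$, including $Y$, after $X$ is deleted from $\mathcal{G}$.

**Assumption on Mechanisms.** Fix $\Gamma\ge3$. Throughout, a *model* is a set of mechanisms satisfying

$$p_v(a\mid b)\le\Gamma\,p_v(a\mid b')\quad(v\in\mathcal{V}),\qquad p_v(x_v\mid b)\ge1/\Gamma\quad(v\in X)\tag{1}$$

for all $a,b,b'$. Marginal distributions may be arbitrarily skewed. The letter $C$ and the notation $\mathcal{O}$ hide constants that depend only on $d$ and $\Gamma$.

**Splicing Width.** A *cut* of $F\subseteq\mathcal{V}$ is a partition into nonempty sets $A,A'$. Its *interface* is $I=\mathrm{fa}(A)\cap\mathrm{fa}(A')$, and its *size* is $k(I)$. Let $\kappa(F)$ be the smallest size of a cut of $F$, with $\kappa(F)=\infty$ if $|F|=1$. The following adapts the hedges of [16].

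**Definition 1.** *A hedge is a pair $(S,F)$ such that $\emptyset\ne S\subseteq F\cap D$, $F\cap X\neq\emptyset$, and every vertex of $F\setminus S$ has a child in $F$. The splicing width is*

$$\kappa^*=\max_{\text{hedges }(S,F)}\ \min\{\kappa(S),\kappa(F)\},$$

*with $\kappa^*=1$ if there is no hedge.*

**Lemma 1.** *(a) $\kappa^*$ is computable in time polynomial in $d$ and the bit lengths of the finite $k_v$. (b) $\kappa^*<\infty$ if and only if the law of the measured variables determines $\tau$. (c) If $|X|=1$ and a measured set $Z$ satisfies the backdoor criterion, then $\kappa^*\le2k(Z)$.*

**Efficient Estimators.** We prove lower bounds in two standard models of computation.

A *statistical query algorithm* uses the data only through averages [6, 9]. It adaptively submits functions $\phi$ of one observation, with values in $[0,1]$. If $\phi$ has mean $\mu$, the oracle $\mathrm{VSTAT}(n)$ may return any number within $\max\{1/n,\sqrt{\mu(1-\mu)/n}\}$ of $\mu$.

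An estimator has *degree* $\ell$ if it is a sum of functions that each depend on at most $\ell$ observations [4]. This includes all U-statistics of order $\ell$. Logarithmic degree is a common proxy for polynomial time.

## 3 Splicing Observations

Let $\lambda_v$ be the marginal law of $w_v$ under $p$. For $S\subseteq\mathcal{V}$, define

$$P_S(w)=\prod_{v\in S}p_v(w_v\mid w_{\mathrm{pa}(v)})\prod_{v\notin S}\lambda_v(w_v).$$

We observe $P_{\mathcal{V}}$, and $P_D(w_D\mid w_X=x)=p_{\mathrm{do}(x)}(w_D)$. By (1), $p_v/\lambda_v\in[1/\Gamma,\Gamma]$ on the support of $\lambda_v$, so

$$P_S\le\Gamma^dP_{S'}\quad\text{for all }S,S'.\tag{2}$$

We will turn samples from $P_{\mathcal{V}}$ into samples from $P_D$ by copying entries. Samples always contain only the measured coordinates.

### 3.1 Matching

---

**Match**

**Input** $m$ partial records (requests), $\lceil2\Gamma^d\rceil m$ records (donors), and a set of key variables

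1. Group the requests and donors by the value of the key.
2. In a group with $a$ requests and $b$ donors, choose a uniformly random matching of size $\min\{a,b\}$.
3. Copy prescribed coordinates to each request from its donor. Use default values if it has none.

---

For two laws on lists of records, let $\rho$ be the smallest expected number of differing records over all couplings.

**Lemma 2.** *(a) Match multiplies $\rho$ by at most $3$.*

*(b) Let the requests be i.i.d. and the donors be independently i.i.d. from $Q$. Suppose the key has at most $K$ values, and its law among requests is at most $\Gamma^d$ times its law among donors. Then the output is within $\rho$-distance $K$ of the list obtained by completing each request independently from $Q(\cdot\mid\text{key})$.*

### 3.2 Splicing Across a Cut

Let $(A,A')$ be a cut whose interface $I$ is measured. Order $I$ by a topological order of $\mathcal{G}$, and put $J'=\mathrm{fa}(A')\setminus I$ and $J=\mathcal{V}\setminus(I\cup J')$.

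**Lemma 3.** *Let $U\in\{\emptyset,A\}$ and $U'\in\{\emptyset,A'\}$. The following hold under $P_{U\cup U'}$.*

*(a) The law of $w_v$, for $v\in I$, given the earlier variables of $I$ depends only on $U'$ if $v\in A'$, and only on $U$ otherwise.*

*(b) Given $w_I$, the vectors $w_J$ and $w_{J'}$ are independent. Their laws depend only on $U$ and only on $U'$, respectively.*

The two sides of a cut can therefore be taken from different datasets.

---

**Splice**$(Q,Q')$

1. Start with $m$ empty records. Use fresh donors in every call to Match.
2. For each $v\in I$ in order, match on the earlier variables of $I$ and copy $w_v$. Take donors from $Q'$ if $v\in A'$, and from $Q$ otherwise.
3. Match on $I$ with donors from $Q$ and copy $w_J$.
4. Match on $I$ with donors from $Q'$ and copy $w_{J'}$.

---

A draw from $P_\emptyset$ takes each coordinate from a different observation. Up to the errors in Lemma 2, we now have three operations.

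- **Delete.** If $v\in S$ has no child in $S$, overwriting $w_v$ from a fresh observation turns $P_S$ into $P_{S\setminus v}$. Nothing needs to be done if $v$ is unmeasured.
- **Split.** Splice$(P_{A\cup A'},P_\emptyset)$ yields $P_A$.
- **Join.** Splice$(P_A,P_{A'})$ yields $P_{A\cup A'}$.

### 3.3 The Splice-ID Algorithm

---

**Algorithm 1** Splice-ID

**Input** $\mathcal{G}$, the alphabet sizes, an integer $K$, and the observations

1. Divide $D$ recursively along cuts of size at most $K$, until every part $S$ has $\kappa(S)>K$. Call the parts *blocks*.
2. For each block $S$, start from $F=\mathcal{V}$. Apply either step below to $P_F$ for as long as possible.
   - Delete a vertex of $F\setminus S$ that has no child in $F$.
   - Split $F$ along a cut of size at most $K$, keeping the side that contains $S$.
3. Join the blocks along the cuts of step 1, in reverse order.
4. Match $m$ requests having $w_X=x$ with donors from $P_D$, using the key $X$, and copy $w_D$.

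Each list of donors is produced by a separate run of the earlier steps on unused observations.

---

**Lemma 4.** *Step 2 ends with $F=S$ for every block if and only if $\kappa^*\le K$.*

**Theorem 1.** *Let $K=\kappa^*<\infty$ and $n\ge C$, and allow an adversary to replace up to $\gamma n$ observations. Given its cuts, Splice-ID takes $\mathcal{O}(n\log n)$ operations and returns $m\ge n/C$ records. Their law is within $\rho$-distance $C(\kappa^*+\gamma n)$ of $m$ independent draws of the measured part of $w_D$ from $p_{\mathrm{do}(x)}$. In particular, the fraction $\hat\tau$ of records with $Y=y$ satisfies*

$$\mathbb{E}|\hat\tau-\tau|\le C\left(\frac1{\sqrt n}+\frac{\kappa^*}{n}+\gamma\right).$$

*Proof Outline.* By Lemmas 3 and 4, exact conditional sampling would give exact interventional draws. Each call to Match adds $\mathcal{O}(\kappa^*)$ faulty records and multiplies the earlier faults by a constant. The number of calls depends only on $d$. $\square$

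The algorithm fits no nuisance functions, and it only compares recorded values for equality.

## 4 Lower Bounds for Efficient Estimators

**Theorem 2.** *There are $c,\epsilon_0>0$, depending only on $d$, such that the following hold for every graph, all alphabet sizes, and every positive integer $K\le\kappa^*$.*

*(a) Let $T\ge3$ and $n\le cK/(\log T)^{d^2}$. For every algorithm making at most $T$ queries, there are a model and a $\mathrm{VSTAT}(n)$ oracle on which its error is at least $\epsilon_0$ with probability at least $1/3$.*

*(b) Let $n\le c\sqrt K/\ell^{d^2/2}$. Every estimator of degree $\ell$ has root mean squared error at least $\epsilon_0$ on some model.*

*Proof Outline.* Take a hedge $(S,F)$ attaining $\kappa^*$. We plant parity signals on $S$ and on $F$, masked by random tables that pairs of mechanisms share. The complete signals cancel in the observational law. Intervening breaks those on $F$ and shifts $\tau$ by a constant. Every other term of the likelihood is masked across a cut of size at least $K$, so its correlation with any fixed function is $\mathcal{O}(K^{-1/2})$. $\square$

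**Discussion.** Fix an accuracy below $\epsilon_0$, and let $T$ be polynomial and $\ell$ logarithmic in the alphabet sizes. Up to logarithms, Splice-ID then needs no more data than any statistical query algorithm. It needs at most the square of what any low-degree estimator needs. Both comparisons hold graph by graph, and the competing method need not be based on an identification formula.

Each arm in [10] measures a subset of the covariates. Setting $k_v=\infty$ for the others assigns the arm a width, which can be computed before any data are collected.

## 5 Examples

### 5.1 A Single Confounder

Let $X\to Y$ have one measured confounder with $k$ values, so that $\kappa^*=2k$. Consider propensities in $[1/3,2/3]$ and unrestricted binary outcomes. For $k\lesssim n\log n$, the minimax mean squared error is at least of order $1/n+k^2/(n\log n)^2$ [19, Theorem 2].

Flipping $Y$ with probability $1/4$ enforces (1) and transforms $\tau$ affinely. Thus, even with unlimited computation, the sample size $\kappa^*$ can be improved here by at most a logarithm.

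### 5.2 The Benchmark Graph

The graph of [10] consists of $X\to Z_0\to Y$ and the paths $X\leftarrow V_j\to Z_j\to Y$ for $j=1,\dots,M$. Let every measured covariate have $k$ values. The frontdoor arm, which measures $Z_0$, has $\kappa^*\le2k$. We study the case in which $Z_0$ is unmeasured. An *adjustment arm* measures exactly one of $V_j,Z_j$ for each $j$.

In the *noisy $M$-XOR problem*, one sees independent pairs $(a,b)$, with $a$ uniform on $[k]^M$ and $b\in\{\pm1\}$. Under the null, $b$ is an independent fair sign. Under the alternative, $\mathbb{E}[b\mid a]=\frac12\prod_j\xi_j(a_j)$ for unknown random sign tables $\xi_j$. For fixed $M\ge3$, polynomial-time tests are conjectured to need $k^{M/2-o(1)}$ samples (see [7]).

**Theorem 3.** *(a) Every adjustment arm has $\kappa^*=2k^M$. Measuring all $V_j$ and $Z_j$, $j\ge1$, gives $\kappa^*\le k^2$.*

*For the arm that measures $V_1,\dots,V_M$, the following hold.*

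*(b) Some estimator has error $\mathcal{O}((k/n)^{1/4})$. For even $M$, a polynomial-time estimator has error $\mathcal{O}((k^{M/2}/n)^{1/4})$.*

*(c) Suppose an estimator has error below $2^{-M}/100$ with probability $2/3$ on every model. Then it yields a test for noisy $M$-XOR with the same $n$, linear overhead, and success probability $2/3-o(1)$ as $k\to\infty$.*

For even $M$, this arm attains the lower end $\sqrt{\kappa^*}$ of our range. At fixed accuracy, it requires $\mathcal{O}(k)$ observations without computational limits, and $k^{M/2+o(1)}$ in polynomial time under the conjecture. Statistical query algorithms require $k^{M-o(1)}$.

## 6 Discussion

Identification theory declares an effect out of reach when hidden variables hold a hedge together. Our results extend this to finite samples: for efficient estimators, a hedge is also held together when all its cuts are large. Extra measurements can therefore be valuable because they make the computation feasible.

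The results have limits. The width determines the efficient sample size only up to a square, and Section 5 shows that no bound in terms of $\kappa^*$ alone can do much better. Theorem 2 concerns two restricted models of computation. We prove hardness for all polynomial-time algorithms only for the benchmark graph, and only conditionally. Finally, the constants grow quickly with $d$, and (1) excludes deterministic dependence on parents.

## A Delayed Proofs

### A.1 Proofs from Section 3

*Proof of Lemma 2.* (a) Compare a group having $a$ requests and $b$ donors with the same group plus one donor.

If $b<a$, extend a uniform matching by giving the new donor to a uniformly chosen unmatched request. If $b\ge a$, start from a uniform matching of the larger group. Replace the new donor, if it is used, by a uniformly chosen unused one. By symmetry, both constructions couple two uniform matchings, and at most one request is affected.

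Exchanging the roles shows that inserting a request affects at most one other request. A change to one input record is a deletion followed by an insertion, so it changes at most three output records. The triangle inequality and averaging over a coupling of the inputs give the claim.

(b) Give every unmatched request an extra donor drawn from $Q(\cdot\mid\text{key})$. Conditionally on the requests, the donors' keys, and the matching, the assigned donors are independent and have the required laws. It remains to count unmatched requests.

In one group, $a$ and $b$ are independent binomials with $t:=\mathbb{E}b\ge2\mathbb{E}a$. The group is empty if $t=0$. Otherwise $s:=\mathbb{E}(b-a)\ge t/2$ and $\mathrm{var}(a-b)\le3t/2$. Since $z_+\le(z+s)^2/(4s)$,

$$\mathbb{E}(a-b)_+\le\frac{\mathrm{var}(a-b)}{4s}\le\frac34.$$

There are at most $K$ groups. $\square$

*Proof of Lemma 3.* Put $h_U=\prod_{v\in U}p_v/\lambda_v$. The density of $P_{U\cup U'}$ with respect to $\prod_v\lambda_v$ is $h_U(w_I,w_J)\,h_{U'}(w_I,w_{J'})$. This proves (b).

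For (a), let $H$ be the initial segment of the topological order that ends at $v$. The marginal density of $w_H$ is $h_{U\cap H}h_{U'\cap H}$. These factors share only variables in $I$. Integrating out $H\setminus I$ therefore leaves a product $g\,g'$, where $g$ is determined by $U$ and $g'$ by $U'$.

Within $H$, the variable $w_v$ appears only in its own mechanism. If $v\notin A'$, then $g'$ does not involve $w_v$ and cancels from its conditional law. If $v\in A'$, the same holds for $g$. $\square$

*Proof of Lemma 4.* Restricting a cut to a subset can only shrink its interface. Hence a cut of size at most $K$ never separates a set $E$ with $\kappa(E)>K$. It follows that step 2 is well defined, and that every such $E\subseteq D$ lies in one block.

When step 2 ends, $\kappa(F)>K$ and every vertex of $F\setminus S$ has a child in $F$. If $\kappa^*\le K$, then $(S,F)$ is not a hedge, so $F\cap X=\emptyset$. Following children within $F$ always leads to $S$, so $F\subseteq D$. Thus $F$ lies in one block, and $F=S$.

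Conversely, let $(S',F')$ be a hedge with $\kappa(S'),\kappa(F')>K$, and let $S$ be the block containing $S'$. Deletions preserve $F'\subseteq F$, because every vertex of $F'\setminus S$ has a child in $F'$. Splits preserve it, because they do not separate $F'$, which meets $S$. The final $F$ therefore meets $X$ and differs from $S$. $\square$

*Proof of Theorem 1.* Deletions and draws from $P_\emptyset$ are calls to Match with an empty key. The algorithm is thus a tree of calls to Match, whose leaves are disjoint batches of observations or fixed lists of requests.

Step 2 uses at most $d$ operations per block, and step 3 uses at most $d$ joins. The size of the tree is therefore bounded in terms of $d$, and $Cm$ observations suffice for $m$ outputs. Each call can be carried out by sorting. Each interface is measured, since its size is finite.

Replace every call by exact conditional sampling. By Lemmas 3 and 4, every list is then i.i.d. with its intended law, and the output is an interventional sample. The condition on keys in Lemma 2(b) follows from (2), and in step 4 from (1).

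The inputs to a call are independent, so their joint $\rho$-distance from the ideal inputs is at most the sum of their separate distances $e_1,e_2$. By Lemma 2, the output is at distance at most $3(e_1+e_2)+\max\{K,2^d\}$ from its ideal. Induction over the tree gives $C\kappa^*$.

Corruption moves the law of the data by at most $\gamma n$. By Lemma 2(a), it moves the output by at most $C\gamma n$. Finally, the fraction of ideal records with $Y=y$ has mean $\tau$ and variance at most $1/(4m)$, and each faulty record changes it by at most $1/m$. $\square$

### A.2 Proof of Theorem 2

Constants in this section depend only on $d$. With $c<1$, the theorem is vacuous if there is no hedge. Fix a hedge with $\kappa(S),\kappa(F)\ge K$.

Write $w_v=(s_v,i_v)$, with a sign $s_v\in\{\pm1\}$ and an index $i_v\in[m_v]$. For measured $v$, take $m_v=\lfloor k_v/2\rfloor\ge k_v/3$, leaving at most one symbol unused. For unmeasured $v$, take $m_v=K$. The interface of any cut of $S$ or $F$ then has at least $K/3^d$ index configurations. Densities, inner products, and $\|\cdot\|_2$ refer to the uniform law on $w$.

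**The null model.** Choose a child $\pi(v)\in D$ for each $v\in D\setminus Y$. Let $N$ be the smallest superset of $S$ that contains $\pi(v)$ whenever it contains $v\notin Y$. Put $N'=N\setminus S$, $\beta=2^{-d}/3$, and

$$t_v=s_v\prod_{u\in N\setminus Y:\ \pi(u)=v}s_u\qquad(v\in N).$$

In the null model, the mechanism of $v$ has density $1+\beta t_v$ if $v\in N'$, and $1$ otherwise. Its joint density is $f^0=\prod_{v\in N'}(1+\beta t_v)$. Call its effect $\tau^0$.

**The planted model.** A *gadget* on $E\subseteq\mathcal{V}$ has, for each pair $\{u,v\}\subseteq E$, its own table $\xi_{uv}$ of independent fair signs. The table is indexed by $i_{\mathrm{fa}(u)\cap\mathrm{fa}(v)}$. To the mechanism density of each $v\in E$, the gadget adds

$$\alpha_v\,\chi_v\prod_{u\in E\setminus v}\xi_{uv}\big(i_{\mathrm{fa}(u)\cap\mathrm{fa}(v)}\big),$$

where $\alpha_v$ is a number and $\chi_v$ is $s_v$ times a product of signs of parents of $v$.

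Choose a child $\pi'(u)\in F$ for each $u\in F\setminus S$. We add the following gadgets to the null model.

1. One gadget on $S$, with $\chi_v=t_v$ and $\prod_v\alpha_v=\beta^d$.
2. For each $R\subseteq N'\cap F$, one gadget on $F$, with $\prod_v\alpha_v=-\beta^{d+|R|}$ and
$$\chi_v=r_v\prod_{u\in F\setminus(S\cup R):\ \pi'(u)=v}s_u .$$
Here $r_v=t_v$ on $S\cup R$ and $r_v=s_v$ elsewhere, so that $\prod_{v\in F}\chi_v=\prod_{v\in S\cup R}t_v$.

In each gadget, set all but one of the $\alpha_v$ to $\beta$. The last then has absolute value at most $\beta$. Each mechanism density has at most $2^d$ nonconstant terms. It therefore has the form $1+s_vg_v$, where $|g_v|\le1/3$ and $g_v$ depends only on $i_v$ and the parents of $v$. So it is normalized and satisfies (1) for every choice of tables. Let $f^\xi$ be the joint density and $\tau^\xi$ the effect.

**Complete terms.** Expand the product of the mechanism densities. Call a term *complete* if it uses each gadget at all of its vertices or at none. In a complete term, every table appears squared or not at all. All gadgets contain $S$, so a complete term uses at most one of them. The complete terms of $f^\xi$ sum to

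$$f^0+\beta^df^0\prod_{v\in S}t_v-\beta^d\sum_{R\subseteq N'\cap F}\beta^{|R|}\prod_{v\in S\cup R}t_v\prod_{v\in N'\setminus F}(1+\beta t_v)=f^0.\tag{3}$$

Under $\mathrm{do}(x)$, the mechanisms of $X$ are removed. Since $F$ meets $X$, no gadget on $F$ can be used at all of its vertices. The complete terms now sum to $f^0(1+\beta^d\prod_{v\in S}t_v)$. Their contribution to $\tau^\xi-\tau^0$ is

$$\Delta=\beta^d\sum_{R\subseteq N'}\beta^{|R|}\Big\langle\mathbb{1}\{s_Y=y\},\prod_{v\in S\cup R}t_v\Big\rangle.$$

If $R\ne N'$, minimality of $N$ gives $u\in(S\cup R)\setminus Y$ with $\pi(u)\notin S\cup R$. Then $s_u$ occurs exactly once, and the inner product vanishes. If $R=N'$, the product equals $\prod_{v\in N\cap Y}s_v$. Hence

$$|\Delta|=\beta^{d+|N'|}2^{-|Y|}\ge\beta^{2d}2^{-d}=:4\epsilon_0.\tag{4}$$

**Lemma 5.** *For every fixed function $\phi$ and every $q\ge1$,*

$$\big(\mathbb{E}_\xi|\langle\phi,f^\xi-f^0\rangle|^q\big)^{1/q}\le Cq^{d^2/2}\,\|\phi\|_2/\sqrt K.$$

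*Moreover, $\mathbb{E}_\xi\tau^\xi=\tau^0+\Delta$ and $\mathrm{var}_\xi(\tau^\xi)\le C/K$.*

*Proof.* By (3), $f^\xi-f^0$ is a sum of at most $C$ incomplete terms. Each has the form $g(s)\Xi(i)$, where $|g|\le1$ and $\Xi$ is a product of at most $d^2$ distinct tables.

In such a term, some gadget is used on one side only of a cut of its vertex set. All its tables crossing that cut occur in $\Xi$. Thus $\mathbb{E}_\xi\Xi=0$. Also, $\mathbb{E}_\xi[\Xi(i)\Xi(i')]$ is $0$ or $1$, and is $0$ unless $i$ and $i'$ agree on the interface. For independent uniform $w,w'$,

$$\mathbb{E}_\xi\langle\phi,g\Xi\rangle^2\le\mathbb{E}\left[\frac{\phi(w)^2+\phi(w')^2}{2}\,\mathbb{1}\{i,i'\text{ agree on the interface}\}\right]\le\frac{3^d\|\phi\|_2^2}{K}.$$

Summing over terms proves the bound for $q\le2$. For $q>2$, a polynomial of degree $r$ in independent fair signs has $L^q$ norm at most $(q-1)^{r/2}$ times its $L^2$ norm [11, Theorem 9.21]. Here $r\le d^2$.

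The exposures are binary and so have only one index value. The same calculation therefore applies to the interventional density, with $\phi=\mathbb{1}\{s_Y=y\}$, and gives the last two claims. $\square$

*Proof of Theorem 2(a).* Run the algorithm with every query answered by its mean under $f^0$. Its queries and output are then independent of $\xi$.

Consider a query $\phi$. Replacing it by $1-\phi$ if necessary, assume its null mean is at most $1/2$. Let $\mu$ be its mean under $f^\xi$. Both densities lie in $[(2/3)^d,(4/3)^d]$, so $\|\phi\|_2^2\le C\mu$ and $1-\mu\ge2^{-d-1}$.

Apply Lemma 5 and Markov's inequality with $q=\log(20T)$. Except with probability $1/(20T)$, the answer differs from $\mu$ by at most

$$C(\log T)^{d^2/2}\sqrt{\mu(1-\mu)/K}.$$

For small $c$, this is at most $\sqrt{\mu(1-\mu)/n}$. So all answers are valid for $f^\xi$ with probability at least $19/20$. Since $n\ge1$ forces $K\ge1/c$, Chebyshev's inequality also gives $|\tau^\xi-\tau^0-\Delta|\le\epsilon_0$ with probability at least $19/20$.

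If the output is at least $\epsilon_0$ from $\tau^0$ with probability at least $1/2$, the null model proves the claim. Otherwise, by (4), with probability at least $2/5$ all answers are valid and the output is at least $\epsilon_0$ from $\tau^\xi$. Fix a $\xi$ for which this probability is at least $2/5$. Use the oracle that returns the null mean when it is valid and the true mean otherwise. $\square$

*Proof of Theorem 2(b).* Let $\mathbb{E}_0$ denote expectation over null observations $w^1,\dots,w^n$. The function $L_\xi=(f^\xi-f^0)/f^0$ is bounded by $C$ and has null mean zero.

Expand the likelihood ratio $\mathbb{E}_\xi\prod_j(1+L_\xi(w^j))$ over sets $H$ of observations. Distinct terms are orthogonal. Those with $|H|>\ell$ are also orthogonal to any estimator $\hat\tau$ of degree $\ell$. Let $\Lambda$ be the sum of the terms with $1\le|H|\le\ell$, so that $\mathbb{E}_0\Lambda=0$. With $\xi'$ an independent copy of $\xi$, Lemma 5 gives

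$$\mathbb{E}_0\Lambda^2=\sum_{j=1}^{\ell}\binom nj\,\mathbb{E}_{\xi,\xi'}\langle L_{\xi'},f^\xi-f^0\rangle^j\le\sum_{j\ge1}\left(\frac{Cn\ell^{d^2/2}}{\sqrt K}\right)^j\le1$$

for small $c$.

Suppose $\hat\tau$ has root mean squared error at most $\epsilon$ on every model. Its means under the planted mixture and under the null differ by $|\mathbb{E}_0[(\hat\tau-\tau^0)\Lambda]|\le\epsilon$. These means are within $\epsilon$ of $\tau^0+\Delta$ and $\tau^0$, respectively. Hence $3\epsilon\ge|\Delta|\ge4\epsilon_0$. $\square$

### A.3 Proof of Lemma 1

(a) For each variable $u$, form the hyperedge $\{v\in F:u\in\mathrm{fa}(v)\}$ with weight $\log k_u$. The logarithm of the size of a cut is the total weight of the hyperedges it separates. This function is symmetric and submodular, so it can be minimized in polynomial time [13]. To use exact arithmetic, replace $\infty$ by an integer exceeding the product of all finite $k_v$, and compare products in place of sums of logarithms. Lemma 4 and binary search on $K$ then give $\kappa^*$.

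(b) If $\kappa^*<\infty$, Theorem 1 gives a consistent estimator. If $\kappa^*=\infty$, take a hedge with $\kappa(S)=\kappa(F)=\infty$ and modify the construction in Section A.2.

Whenever $\mathrm{fa}(u)\cap\mathrm{fa}(v)$ contains an unmeasured variable, let each $\xi_{uv}$ be a separate fair bit of that variable's index. Set the other tables to $1$. Every incomplete term contains some such bit exactly once, and vanishes when the unmeasured indices are summed out. By (3) and (4), the two models have the same measured law and different effects.

(c) Let $\mathcal{G}'$ be $\mathcal{G}$ without the edges out of $X$. By the backdoor criterion, $Z$ contains no descendant of $X$ and d-separates $X$ from $Y$ in $\mathcal{G}'$. Moralize $\mathcal{G}'$ on the ancestors of $X\cup Y\cup Z$ and delete $Z$. The component $H$ containing $X$ then misses $Y$.

Given a hedge $(S,F)$, let $A$ consist of the $v\in F$ whose family in $\mathcal{G}'$ meets $H$. Then $X\in A$. Families are cliques of the moral graph, so the families of vertices in $A$ lie in $H\cup Z$.

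A child of $X$ in $F$ reaches $Y$ through descendants of $X$. It therefore lies outside $H\cup Z$, and hence outside $A$. Thus $(A,F\setminus A)$ is a cut. Its interface in $\mathcal{G}$ lies in $Z\cup X$, so $\kappa(F)\le2k(Z)$. $\square$

### A.4 Proof of Theorem 3

(a) Fix an adjustment arm. Let $S$ consist of $Y$ and its unmeasured parents. Let $F$ consist of $S$, $X$, and the measured $Z_j$. This is a hedge with $\kappa(S)=\infty$.

Each measured $Z_j$ shares an unmeasured parent with $X$. So the only finite cut of $F$ is $(S,F\setminus S)$, and it has size $2k^M$. Conversely, the larger set of any hedge contains $X$ and $Z_0$. These are separated by $(S,\mathcal{V}\setminus S)$, which also has size $2k^M$.

Now measure all $V_j$ and $Z_j$, $j\ge1$, and let $F$ be the larger set of a hedge. If $F$ contains such a $Z_j$, cutting it off has size at most $k^2$. Otherwise, cutting off $F\cap\{Z_0,Y\}$ has size $2$.

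(b) We have $\tau=\mathbb{E}\mu(V)$, where

$$\mu(v)=p(Y=y\mid X=x,V=v)=\sum_{z}g(z)\prod_{j=1}^Mp(z_j\mid v_j)$$

for some $g$ with values in $[0,1]$. By (1), $p(z_j\mid v_j)=\Gamma\,p(z_j)\,h_{j,z_j}(v_j)$ with $h_{j,z_j}$ valued in $[0,1]$. Thus $\mu/\Gamma^M$ lies in the convex hull of the at most $2^{Mk}$ indicators of product sets.

Using the exposed units in half of the data, fit $\hat\mu$ by least squares over $\Gamma^M$ times this hull. Symmetrization, contraction, and the finite-class maximal inequality bound the expected excess risk by $C\sqrt{k/n}$. By (1), the excess risk is at least $\|\hat\mu-\mu\|^2_{L^2(p)}/\Gamma$. Averaging $\hat\mu$ over the other half gives the first claim.

For even $M$, view these functions as $k^{M/2}\times k^{M/2}$ matrices. Replace the hull by the set of matrices with entries $\langle a_r,b_s\rangle$, where all the vectors have Euclidean norm at most $1$. This convex set contains the hull, and least squares over it is a semidefinite program. By Grothendieck's inequality, it lies in twice the convex hull of the rank-one sign matrices [17]. There are at most $4^{k^{M/2}}$ of these, so the same argument applies with $k^{M/2}$ in place of $k$.

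(c) Code binary variables as signs, with $x=y=1$. Put $\eta=2^{-M-1}$ and $\sigma=\prod_j\xi_j(a_j)$. From a pair $(a,b)$, set $V=a$. Draw $X$ and $Y$ independently given $(a,b)$, with means $b/2$ and $\eta b$.

Under the null, $X$ is a fair sign independent of $V$, and $\mathbb{E}[Y\mid X,V]=\eta X/2$. Under the alternative, Bayes' rule gives

$$\mathbb{E}[X\mid V]=\sigma/4,\qquad\mathbb{E}[Y\mid X,V]=\tfrac{2\eta}5(X+\sigma).$$

Both laws arise from models satisfying (1). Let $Z_0$ and the $Z_j$ be signs with conditional means $X/2$ and $\xi_j(V_j)/2$. Let the conditional mean of $Y$ be $\eta Z_0$ under the null, and $\frac{2\eta}5\big(2Z_0+2^M\prod_{j\ge1}Z_j\big)$ under the alternative. All these means lie in $[-1/2,1/2]$.

The two effects are $\frac12+\frac\eta4$ and $\frac12+\frac\eta5(1+\mathbb{E}_a\sigma)$. Since $\mathbb{E}_\xi(\mathbb{E}_a\sigma)^2=k^{-M}$, they differ by $\eta/20-o(1)$ with probability tending to one. An estimate with error below $\eta/50=2^{-M}/100$ therefore distinguishes them. $\square$
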